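\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Ring-Structured Lifts Lead Glauber Dynamics to Stable Ground States\\
of Sparse Attractive Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The structured $M$-layer lift of Leleu, Reifenstein, Yamamura and Ganguli
copies a graphical model $M$ times and rewires the copies along a ring.
Simulations suggest that this helps local dynamics to optimize the original
model. We prove a worst-case guarantee for attractive (submodular) models,
which include ferromagnets in fields of arbitrary sign. Suppose that the
alphabet, degrees, arities and interaction strengths are bounded, and that
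leaving the ground state costs a fixed energy per changed variable. Take a
symmetric ring lift with polynomially many layers and a suitable kernel width,
and start from arcs of constant configurations. With high probability,
low-temperature Glauber dynamics then brings every layer to the exact ground
state in polynomial time. Without the energy margin, a bounded number of runs
in weak uniform fields reaches any fixed residual energy per variable. If each
factor is repeated polynomially many times before lifting, zero-temperature
greedy updates suffice. This holds on symmetric and asymmetric lifts, for every
attractive model of bounded alphabet and arity with polynomially bounded integer
energies and a unique ground state. By a known dichotomy, every finite
constraint family with fields is attractive or NP-hard. On a family of
ferromagnets meeting our assumptions, simulated annealing and parallel tempering
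from constant or random starts need exponential time, as does the uniformly
rewired lift from our start. The proof shows that the ring cannot pin a front
behind which the ground state grows. The polynomials have large degree, and no
claim is made for frustrated spin glasses.
\end{abstract}

\maketitle

\section{Introduction}

A local-update algorithm can fail on a problem that is computationally easy. The
ground state of a ferromagnet in fields of mixed sign is a minimum cut, yet
Glauber dynamics may have to cross an extensive barrier to find it. On an
expander, every small droplet of the better phase has a surface proportional to
its volume, so droplets shrink instead of growing. Such barriers are controlled
by the global geometry of the graph~\cite{MS}.

The $M$-layer construction changes this geometry and keeps the local
interactions. With uniform rewiring, it underlies the graph-cover interpretation
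of the Bethe approximation and the loop expansion around
it~\cite{Vontobel,Altieri}. Leleu, Reifenstein, Yamamura and Ganguli~\cite{LRYG}
proposed to arrange the layers on a ring, to rewire mostly between nearby
layers, and to use the result as an optimizer. In their simulations the layers
synchronize, and at intermediate kernel widths they reach lower energies of the
original model. The measured speedups are factors between about one and five.
The authors give a cavity analysis, and leave open whether algorithmic or
complexity-theoretic guarantees are possible.

Our aim is to prove such a guarantee: the lift should return the ground state of
the \emph{original} instance, in polynomial time, in the worst case.

Coupled copies have been used in several other ways. Replicated simulated
annealing adds an attraction between replicas~\cite{Baldassi}, and chains of
copies with identical disorder can lock in equilibrium~\cite{Bunin}. In
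spatially coupled codes, a boundary at which the solution is known launches a
decoding wave~\cite{KRU}. This threshold saturation extends to general monotone
recursions with a potential~\cite{Yedla} and has been studied for random
constraint satisfaction~\cite{HMU}. A related mechanism in game theory selects
risk-dominant or potential-maximizing equilibria, through contagion or through
best responses to noisy signals~\cite{Morris,FMP}. These results on waves and
selection are the closest to ours, and the averaged system of
Sec.~\ref{sec:greedyproof} is a finite version of their mechanism. They do not
treat Monte Carlo dynamics on a sparse quenched lift, where the wiring itself
could pin the front. Recent results for Markov chains on random regular graphs
reach the reconstruction threshold~\cite{SArec}, or give convergence inside a
prescribed phase~\cite{GS}. Here the graph is arbitrary and the right phase has
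to be found.

We prove that the lift succeeds for attractive models. The main result,
Theorem~\ref{thm:glauber}, uses the permutation law, lifted Hamiltonian and
Glauber rule of Ref.~\cite{LRYG}. It assumes bounded local parameters and, for
exact recovery, a fixed stability margin. For Ising spins, we start with half of
the ring up and half down, so no information about the solution is supplied.
Theorem~\ref{thm:greedy} allows an inverse-polynomial margin and zero
temperature, at the price of repeating the factors. Theorem~\ref{thm:lower}
shows that the gain over tempering on the base graph can be exponential, and
that uniform rewiring does not give it. Attractive models are already solvable
by submodular minimization. What is new is that an oblivious rewiring lets
single-variable updates solve them.

The proof constructs a chain of constrained minimizers that travels once around
the ring, in the spirit of planelike minimizers in periodic media~\cite{CL}.
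Rotation invariance of the law of the lift forces consecutive minimizers to be
close. Their difference is then almost a forest, and it can be crossed by
energy-lowering moves of bounded size. The last step resembles the decoding of
expander codes~\cite{SS}. We also use the sorting inequality for attractive
graph covers~\cite{Ruozzi} and the local stationarity argument of
Ref.~\cite{LMRRW}.

Section~\ref{sec:method} defines the models and the lift, and
Sec.~\ref{sec:results} states the results. Section~\ref{sec:front} proves that
fronts are not pinned. Section~\ref{sec:dynamics} turns this into running-time
bounds. The appendices contain the estimates on random permutations and the
lower bound.

\section{Method}\label{sec:method}

\subsection{Attractive graphical models}

There are $N\ge2$ variables $x_i\in\{0,\dots,q-1\}$, with energy
\begin{equation}
H(x)=\sum_a E_a(x_{\partial a}).
\end{equation}
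Fields are counted as factors of arity one. Each factor takes values in $[0,1]$
and involves between one and $k$ distinct variables. Each variable belongs to at
most $d$ factors. A maximum {\it a posteriori} (MAP) configuration, or ground
state, is a minimizer of $H$.

Inequalities between configurations, the minimum $\wedge$, the maximum $\vee$
and the positive part $(\cdot)_+$ are taken coordinatewise, and $|\cdot|$ is the
$\ell^1$ norm. The model is \emph{attractive} if every factor is submodular:
\begin{equation}\label{eq:sub}
E_a(x\wedge y)+E_a(x\vee y)\le E_a(x)+E_a(y).
\end{equation}
This places no condition on the fields. Examples are the random-field Ising
ferromagnet, interactions that are convex in $x_i-x_j$, and the penalty form of
maximum independent set on a bipartite graph (after exchanging $0$ and $1$ on one
side).

For $0<\gamma\le1$, fix any minimizers
\begin{equation}
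x^-\in\arg\min_x\,[H(x)+\gamma|x|],\qquad
x^+\in\arg\min_x\,[H(x)-\gamma|x|].
\end{equation}
A ground state $x^*$ is \emph{$\gamma$-stable} if
$H(x)\ge H(x^*)+\gamma|x-x^*|$ for all $x$. In that case we may and do take
$x^-=x^+=x^*$. Stability does not exclude deep metastable states, as
Theorem~\ref{thm:lower} shows.

\subsection{Ring-structured lifting}

We use the block construction of Ref.~\cite{LRYG}. The $M=BL$ layers form $B$
blocks of size $L$, and $b(\alpha)\in\mathbb Z_B$ is the block of layer
$\alpha$. Given a probability vector $g$ on $\mathbb Z_B$, each incidence
$(a,i)$ receives an independent permutation with law
\begin{equation}\label{eq:perm}
\Prob(\pi_{a,i}=\pi)\propto\prod_{\alpha=1}^M Q_{\alpha,\pi(\alpha)},
\qquad Q_{\alpha\alpha'}=g\big(b(\alpha')-b(\alpha)\big).
\end{equation}
The \emph{symmetric lift} has Hamiltonian
\begin{equation}
H_M(x)=\sum_a\sum_{\alpha=1}^M
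E_a\big((x_{i,\pi_{a,i}(\alpha)})_{i\in\partial a}\big).
\end{equation}
Thus variable $(i,\alpha)$ reads factor $a$ in layer $\pi_{a,i}^{-1}(\alpha)$.
In the \emph{asymmetric lift}, it reads that factor in layer
$\pi_{i,a}^{-1}(\alpha)$, where $\pi_{i,a}$ is an independent copy of
$\pi_{a,i}$. In both cases its local energy is obtained by inserting its own
value as the $i$th argument of each factor that it reads.

We call the lift a \emph{$\kappa$-ring} if $L\ge B^{12}$ and
\begin{equation}\label{eq:ring}
\max_b g(b)\le B^{\kappa-1},\qquad
g(I)\ge1-B^{-2}\ \text{ for some arc $I$ of }
w=\lfloor B^{1-\kappa/2}\rfloor\text{ residues}.
\end{equation}
The kernel must therefore be wide compared with one block and narrow compared
with the ring. For large $B$, the Gaussian kernel of Ref.~\cite{LRYG} satisfies
eq.~\eqref{eq:ring} for any width $B^{1-\kappa}\le\sigma\le B^{1-2\kappa/3}$
and any shift $|\mu|\le B/4$. With our conventions the shift cancels between
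neighboring variables. A net drift is not covered.

\subsection{Dynamics and initial condition}

In \emph{Glauber dynamics}, each lifted variable is resampled at rate one from
its conditional law under $P_M\propto e^{-\beta H_M}$. One unit of time is one
sweep on average. A \emph{greedy sweep} visits every variable once and moves it
to a minimizer of its local energy. The order and the tie-breaking are
arbitrary.

The \emph{striped start} divides the ring into $q$ arcs of at least
$\lfloor B/q\rfloor$ blocks, and sets all variables in arc $s$ to the value $s$.
It does not depend on the instance. We write $X_\alpha$ for the configuration in
layer $\alpha$.

\section{Main Results}\label{sec:results}

\subsection{MAP inference by Glauber dynamics}

\begin{theorem}\label{thm:glauber}
Fix $q,k,d$ and $\gamma\in(0,1]$. There are $\kappa>0$ and $C$ with the
following property. Take any attractive model with these parameters and a
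symmetric $\kappa$-ring lift with $B\ge N^C$. Run Glauber dynamics from the
striped start at $\beta\ge C\log(NM)$. For each $t\ge e^{C\beta}$, with
probability at least $1-1/N$ over the lift and the dynamics,
\begin{equation}\label{eq:sandwich}
x^-\le X_\alpha(t)\le x^+\qquad\text{for every layer }\alpha .
\end{equation}
In particular, if the ground state is $\gamma$-stable, every layer equals it.
\end{theorem}

With the smallest allowed $B$, $L$ and $\beta$, both $M$ and $t$ are polynomial
in $N$. The law \eqref{eq:perm} can be sampled to the required accuracy in
polynomial time~\cite{JSV}.

\begin{corollary}\label{cor:approx}
Fix $q,k,d$ and $\epsilon>0$. For every attractive model, a bounded number of
such polynomial-time runs, each with an added uniform field, finds $x$ with
$H(x)\le\min H+\epsilon N$ with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
Assume $\epsilon\le1$, and put $m=\lceil2dq/\epsilon\rceil$ and
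$\gamma=\epsilon/(2q(2m+1))$. For $0\le j\le m$, let $x^{j}$ minimize
$H+(2j+1)\gamma|\cdot|$. For some $j\ge1$ we have $|x^{j-1}|-|x^j|\le qN/m$.
Apply Theorem~\ref{thm:glauber} to $H+2j\gamma|\cdot|$, which has degree at most
$d+1$. Each layer $x$ then lies between $x^j$ and $x^{j-1}$, so
\[
H(x)\le H(x^j)+dqN/m\le\min H+(2m+1)\gamma qN+dqN/m\le\min H+\epsilon N .
\]
It suffices to try $j=1,\dots,m$ and keep the best layer.
\end{proof}

\subsection{Zero-temperature quench}

Some thermal activation is needed in Theorem~\ref{thm:glauber}. A symmetric lift
of a single strong bond is a set of disjoint strong bonds, and greedy updates
cannot reverse any of them. Activation becomes unnecessary if each factor is
listed $K$ times before lifting, with independent permutations for each
repetition. This multiplies $H$ by $K$ and leaves its minimizers unchanged.
Below, $d$, $\gamma$ and $x^\pm$ refer to the model before repetition.

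\begin{theorem}\label{thm:greedy}
Fix $q$ and $k$. There is $C$ with the following property. Take any attractive
model, with any $d$, and any $\gamma\in(0,1]$. Repeat each factor
$K\ge C(d/\gamma)^2\log(NM)$ times, and form a symmetric or asymmetric
$\frac14$-ring lift with $B\ge(Nd/\gamma)^C$. With probability at least $1-1/N$
over the lift, greedy dynamics from the striped start satisfies
eq.~\eqref{eq:sandwich} after $qNB$ sweeps and at all later times.
\end{theorem}

Suppose that all $E_a$ are multiples of $1/W$ for an integer $W$. A unique
ground state is then $1/(qNW)$-stable, so it is found in time polynomial in $N$,
$d$ and $W$. If there are several ground states, they are closed under $\wedge$.
Adding $|x|/(qNW)$ to $H$ makes the smallest one the unique ground state, and
the same conclusion follows.

\subsection{Range of the guarantee}

Let $\Gamma$ be a finite family of constraints on a finite alphabet that
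contains every constraint of the form $x=s$. The energy of an instance is its
number of violated constraints. Deineko, Jonsson, Klasson and
Krokhin~\cite{DJKK} proved the following dichotomy. Either some ordering of the
alphabet makes all these energies attractive, or maximizing the number of
satisfied constraints is APX-complete, even at bounded degree.

\begin{corollary}\label{cor:dichotomy}
For every such $\Gamma$, either the optimization problem is APX-complete, or,
for a suitable ordering of the alphabet, both of the following hold with high
probability.
\begin{enumerate}
\item[(a)] Greedy dynamics on a ring lift, with repeated factors and a
tie-breaking field, solves each instance exactly in polynomial time.
\item[(b)] At bounded degree, Glauber dynamics on a ring lift without repetition
reaches any fixed residual energy per variable in polynomial time, as in
Corollary~\ref{cor:approx}.
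\end{enumerate}
\end{corollary}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has
these guarantees for more families $\Gamma$ of this kind.

\subsection{Comparison with replica exchange and uniform mixing}

A \emph{temperature rule} chooses a nonnegative inverse temperature for each
chain, at each time, as an arbitrary function of the past of all chains. This
includes simulated annealing with any schedule. It also includes parallel
tempering with any ladder, if each configuration is followed through the swaps.

\begin{theorem}\label{thm:lower}
There are constants $d$ and $c>0$, and Ising ferromagnets with fields, of
arbitrarily large size $N$ and degree at most $d$, whose ground states are
$\frac1{12}$-stable. On these models each of the following holds up to time
$e^{cN}$, with probability at least $1-e^{-cN}$, under any temperature rule.
\begin{enumerate}
\item[(a)] Run at most $e^{cN}$ Glauber chains on the base graph, each from a
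constant or uniformly random configuration. All of them keep energy at least
$\min H+cN$.
\item[(b)] Run Glauber dynamics on the symmetric lift with uniform $Q$ and any
even $M$, from half of the layers up and half down. Then
$M^{-1}\sum_\alpha H(X_\alpha)\ge\min H+cN$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:glauber} solves these instances in polynomial time. Part (a)
includes polynomially many decoupled layers, so both extremes of the kernel
width fail. The nonmonotonic dependence on $\sigma$ observed in Ref.~\cite{LRYG}
can therefore separate polynomial from exponential time. The proof is in
Appendix~\ref{app:lower}. For earlier lower bounds that hold for all annealing
schedules, see Ref.~\cite{CMRW}.

\section{Front Theory}\label{sec:front}

\subsection{Scope and reduction}

Call a configuration $y$ \emph{$\xi$-firm} for an energy $F$ if
\begin{equation}
F(x)\ge F(y)+\xi|y-x|\qquad\text{for all }x\le y .
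\end{equation}
If $F$ is attractive and $y$ is $\xi$-firm, then every $x$ satisfies
\begin{equation}\label{eq:raise}
F(x\vee y)-F(x)\le F(y)-F(x\wedge y)\le-\xi\,|(y-x)_+| .
\end{equation}

The configuration $z=x^-$ is $\gamma$-firm for $H$. We will prove the lower
bound in eq.~\eqref{eq:sandwich} with failure probability at most $1/(2N)$.
Reversing the order of the alphabet preserves eq.~\eqref{eq:sub} and gives the
upper bound.

Put $\ell=\lfloor B/(3q)\rfloor$. After a rotation of the ring, the striped
start equals $q-1$ on all blocks within distance $\ell$ of block $0$. In both
theorems, taking $C$ large makes $B$ larger than any required constant and
ensures that
\begin{equation}\label{eq:long}
\big(1+\gamma/(8d)\big)^{\lfloor\ell/w\rfloor}\ge B^2 .
\end{equation}
Let $\bar z$ be the lifted configuration with $z$ in every layer.

\begin{lemma}\label{lem:sort}
For every symmetric lift, $\bar z$ is $\gamma$-firm for $H_M$.
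\end{lemma}

\begin{proof}
Let $x\le\bar z$. Sort the $M$ values above each base variable, obtaining base
configurations $x^{(1)}\le\dots\le x^{(M)}\le z$. For a fixed factor, apply a
sorting network to its $M$ argument tuples, each comparator replacing two tuples
by their minimum and maximum. This sorts all coordinates at once, and by
eq.~\eqref{eq:sub} it does not increase the total energy of that factor. Hence
\[
H_M(x)\ge\sum_\alpha H(x^{(\alpha)})\ge MH(z)+\gamma|\bar z-x| . \qedhere
\]
\end{proof}

\subsection{A chain of firm states around the ring}

The next lemma is deterministic. It will be applied both to $H_M$ and to its
average.

Consider $B$ blocks of $n$ variables each. Let $F$ be a sum, with nonnegative
weights, of attractive $[0,1]$-valued factors, such that the factors containing
any given variable have total weight at most $d$. Call a factor \emph{long} if
two of its variables lie more than $w$ blocks apart. Let $\bar z$ be
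$\gamma$-firm for $F$. For $s\in\mathbb Z_B$, let $z_s$ equal $\bar z$ within
distance $\ell$ of block $s$, and $0$ elsewhere. Define
\begin{equation}
V_s(\xi)=\min_{x\le z_s}\,[F(x)+\xi|x|].
\end{equation}
Finally, set $m=\lfloor\sqrt B\rfloor$, $\delta=\gamma/(8m)$,
$\xi_j=\gamma/4+j\delta$ for $0\le j\le2m$, and
\begin{equation}\label{eq:u}
u=(2q+64d/\gamma)\,n\sqrt B .
\end{equation}

\begin{lemma}\label{lem:chain}
Assume eq.~\eqref{eq:long}, and suppose that
\begin{enumerate}
\item[(i)] the long factors have total weight at most $2dn/B$;
\item[(ii)] $|V_s(\xi_j)-V_{s'}(\xi_j)|\le dn$ for all $s,s',j$.
\end{enumerate}
Then there is a $\frac\gamma4$-firm configuration $y_0\le z_0$ with the
following property. Whenever $x\ge y_0$ and $x\not\ge\bar z$, some
$\frac\gamma4$-firm $y\le\bar z$ satisfies $0<|(y-x)_+|\le u$.
\end{lemma}

\begin{proof}
\emph{Choice of the field.} The function $V_0$ is concave, with slopes in
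$[0,qnB]$. Its slope drops by at most $qnB/m$ on one of the $m$ intervals
$(\xi_{j-1},\xi_{j+1})$ with $j$ odd. Let $\xi=\xi_j$ for this $j$, so that
$\gamma/4\le\xi\le\gamma/2$. By (ii), for every $s$,
\begin{equation}\label{eq:second}
2V_s(\xi)-V_s(\xi-\delta)-V_s(\xi+\delta)\le\delta qnB/m+4dn .
\end{equation}
Write $F_\xi=F+\xi|\cdot|$, and let $y_s$ minimize $F_\xi$ below $z_s$. Each
$y_s$ is $\xi$-firm.

\emph{Consecutive minimizers are close.} The configuration
$p=y_s\wedge z_{s+1}$ is obtained from $y_s$ by setting one block to zero. Hence
\[
F_\xi(p)\le V_s(\xi)+dn\le V_{s+1}(\xi)+2dn .
\]
Let $p'=p\vee y_{s+1}$. Submodularity and the minimality of $y_{s+1}$ give
$F_\xi(p')\le F_\xi(p)$. Both $p$ and $p'$ lie below $z_{s+1}$, so
\[
V_{s+1}(\xi+\delta)\le V_{s+1}(\xi)+2dn+\delta|p|,\qquad
V_{s+1}(\xi-\delta)\le V_{s+1}(\xi)+2dn-\delta|p'| .
\]
Adding these inequalities and using eq.~\eqref{eq:second}, we obtain
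\begin{equation}\label{eq:step}
|(y_{s+1}-y_s)_+|\le|p'|-|p|\le qnB/m+8dn/\delta\le u .
\end{equation}

\emph{The minimizers almost cover $\bar z$.} Fix $s$, and call a variable a
defect if $y_s$ and $\bar z$ differ there. Let $U_j$ be the set of variables
within $jw$ blocks of block $s$, and let $D_j$ be the sum of $\bar z-y_s$ over
$U_j$. For $j<\lfloor\ell/w\rfloor$, exchange the values of $y_s$ and $\bar z$
on $U_j$. This gives $y'$ with $y_s\le y'\le z_s$, and $z'\le\bar z$. Minimality
of $y_s$ and firmness of $\bar z$ imply
\[
F(y')+F(z')-F(y_s)-F(\bar z)\ge(\gamma-\xi)D_j\ge\gamma D_j/2 .
\]
A factor contributes to the left side only if it contains a defect inside $U_j$
and a defect outside $U_j$. It then contributes at most twice its weight. Unless
it is long, the outside defect lies in $U_{j+1}$. Therefore
\[
\gamma D_j/2\le2d(D_{j+1}-D_j)+4dn/B .
\]
If $D_0>16dn/(\gamma B)$, it follows that $D_{j+1}\ge(1+\gamma/(8d))D_j$ for all
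these $j$. Since $D_j\le qnB$ always, eq.~\eqref{eq:long} then gives
$D_0\le qn/B$. In either case $D_0\le u/B$. Summing over $s$ yields
\begin{equation}\label{eq:cover}
\Big|\bar z-\bigvee_s y_s\Big|\le u .
\end{equation}

\emph{Conclusion.} Let $x\ge y_0$ and $x\not\ge\bar z$. If $x\ge y_s$ for all
$s$, take $y=\bar z$ and use eq.~\eqref{eq:cover}. Otherwise there is $s$ with
$x\ge y_s$ and $x\not\ge y_{s+1}$. Take $y=y_{s+1}$ and use
eq.~\eqref{eq:step}.
\end{proof}

\subsection{Absence of pinning}

A step of size $u$ is still far too large to occur as one thermal fluctuation.
It is small, however, compared with the range of the rewiring, and small sets in
the lift contain few loops. In the setting of Theorem~\ref{thm:glauber}, put
\begin{equation}
\varepsilon=\frac{\gamma}{16(k+1)},\qquad
r=\Big\lceil\frac{3d}{\varepsilon}\Big\rceil,\qquad
\kappa=\frac{\varepsilon}{4d}.
\end{equation}
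For a set $U$ of lifted variables, let
$e(U)=\sum_{\hat a}(|\partial\hat a\cap U|-1)_+$, where $\hat a$ runs over the
lifted factors.

\begin{lemma}\label{lem:random}
If $C$ is large enough, then with probability at least $1-1/(4N)$ the energy
$F=H_M$, with $n=NL$, satisfies (i), (ii) and
\begin{enumerate}
\item[(iii)] $e(U)\le(1+\varepsilon)|U|$ whenever $|U|\le u$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:perm}. Call a lifted configuration
\emph{improvable} if changing at most $r$ variables lowers $H_M$ by at least
$\gamma/8$.

\begin{proposition}\label{prop:nopin}
Suppose that (i)--(iii) hold, and let $y_0$ be given by Lemma~\ref{lem:chain}.
Every $x$ with $x\ge y_0$ and $x\not\ge\bar z$ is improvable.
\end{proposition}

\begin{proof}
Take $y$ from Lemma~\ref{lem:chain}, and let $U=\{v:x_v<y_v\}$. Then
$0<|U|\le u$. By eq.~\eqref{eq:raise}, raising $x$ to $y$ on all of $U$ lowers
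the energy by at least $\gamma|U|/4$.

For each lifted factor, join its variables in $U$ by a path. The resulting
multigraph on $U$ has degree at most $2d$. By (iii), a component with $j$
vertices has at most $(1+\varepsilon)j$ edges.

We cut each component with $j>r$ into parts of size at most $r$. First delete at
most $\varepsilon j+1$ edges to leave a spanning tree, and root it. While the
tree has more than $r$ vertices, choose a lowest vertex whose subtree has more
than $r$ vertices, and cut off its largest child subtree. This subtree has
between $r/(2d)$ and $r$ vertices. In total we delete at most
$\varepsilon j+1+2dj/r\le2\varepsilon j$ edges. Thus $U$ is divided into parts
of size at most $r$, and at most $2\varepsilon|U|$ factors meet more than one
part.

For a part $P$, let $\Delta_P$ be the energy change when $x$ is raised to $y$ on
$P$ alone. A factor meeting at most one part contributes equally to
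$\sum_P\Delta_P$ and to $H_M(x\vee y)-H_M(x)$. For any other factor, the two
contributions differ by at most $k+1$. Hence
\[
\sum_P\Delta_P\le-\gamma|U|/4+2\varepsilon(k+1)|U|=-\gamma|U|/8 .
\]
There are at most $|U|$ parts, so some part has $\Delta_P\le-\gamma/8$.
\end{proof}

\section{Convergence of the Dynamics}\label{sec:dynamics}

\subsection{Glauber dynamics}

Fix a symmetric lift. Two facts connect Proposition~\ref{prop:nopin} to the
dynamics: firm lower bounds persist, and improvable configurations are soon
left.

\begin{lemma}\label{lem:persist}
If $y$ is $\xi$-firm for $H_M$ and $X(0)\ge y$, then
$\Prob(X(t)\not\ge y)\le2NMe^{-\beta\xi}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Assume $NMe^{-\beta\xi}\le1/2$, since otherwise there is nothing to prove. Let
$Y$ be Glauber dynamics restricted to $\{x\le y\}$, with $Y(0)=y$. By
eq.~\eqref{eq:sub}, the conditional law of a variable increases in
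likelihood-ratio order, and hence stochastically, when the other variables
increase. Truncating this law from above makes it stochastically smaller. The
chains can therefore be coupled so that $X(t)\ge Y(t)$ at all times.

By firmness, the stationary mass $p$ of $y$ in the restricted chain satisfies
\[
p\ge\Big(\sum_{j\ge0}e^{-\beta\xi j}\Big)^{-NM}\ge1-NMe^{-\beta\xi}.
\]
Stationarity gives $p\,\Prob(Y(t)\ne y)\le1-p$, which proves the bound.
\end{proof}

The next lemma follows the local stationarity method of Ref.~\cite{LMRRW}.

\begin{lemma}\label{lem:stat}
Let $R=(qNM)^r$. For every starting configuration and every $T>0$, there is
$t_0\le T$ such that
\[
\Prob\big(X(t_0)\text{ is improvable}\big)\le
2Re^{-\beta\gamma/8}+rqR\,e^{\beta d(r+1)}\,\frac{NM(\beta d+\log q)}{T}.
\]
\end{lemma}

\begin{proof}
Let $f_t$ be the density of the law of $X(t)$ with respect to $P_M$, let
$c(x,x')$ denote the transition rates, and put
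\[
\mathcal E_t=\frac12\sum_{x,x'}P_M(x)c(x,x')
\big(\sqrt{f_t(x)}-\sqrt{f_t(x')}\big)^2 .
\]
The relative entropy with respect to $P_M$ is initially at most
$NM(\beta d+\log q)$. It decreases at rate at least $4\mathcal E_t$, because
$(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. So for some $t_0\le T$ we have
$\mathcal E_{t_0}\le NM(\beta d+\log q)/(4T)$. Write $f=f_{t_0}$.

For each improvable $x$, fix an improved configuration $x'$ and a path
$x=x^0,x^1,\dots,x'$ that changes at most $r$ variables, once each. By
Cauchy--Schwarz,
\[
f(x)\le2f(x')+2r\sum_j\big(\sqrt{f(x^j)}-\sqrt{f(x^{j+1})}\big)^2 .
\]
We have $P_M(x)\le e^{-\beta\gamma/8}P_M(x')$. Each step changes the energy by
at most $d$ and has rate at least $e^{-\beta d}/q$, so also
$P_M(x)\le qe^{\beta d(r+1)}P_M(x^j)c(x^j,x^{j+1})$. Each configuration lies on
at most $R$ of these paths. Multiplying by $P_M(x)$ and summing over improvable
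$x$ bounds the probability by
$2Re^{-\beta\gamma/8}+4rqRe^{\beta d(r+1)}\mathcal E_{t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}]
Fix a lift satisfying the conclusion of Lemma~\ref{lem:random}, and take
$T=e^{C\beta}$. For large $C$ and $\beta\ge C\log(NM)$, the bounds in
Lemma~\ref{lem:persist} (with $\xi\ge\gamma/4$) and in Lemma~\ref{lem:stat} are
each at most $1/(12N)$.

The start dominates $z_0\ge y_0$. Except with probability $2/(12N)$, the
configuration $X(t_0)$ therefore dominates $y_0$ and is not improvable. By
Proposition~\ref{prop:nopin}, it then dominates $\bar z$. Apply
Lemma~\ref{lem:persist} from time $t_0$, with $y=\bar z$. At any given
$t\ge T$, the total failure probability is at most $1/(4N)+3/(12N)=1/(2N)$.
\end{proof}

\subsection{Greedy dynamics}\label{sec:greedyproof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
\emph{The averaged energy.} By symmetry, a permutation with law
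\eqref{eq:perm} has
$\Prob(\pi(\alpha)=\alpha')=\tilde g(b(\alpha')-b(\alpha))/L$ for a probability
vector $\tilde g$. Equation~\eqref{eq:counts} in Appendix~\ref{app:perm} gives
$|\tilde g(b)-g(b)|\le2B^{-4}$. Thus $\max\tilde g\le2B^{-3/4}$ and
$\tilde g(I)\ge1-2B^{-2}$.

A block configuration $x=(x_{i,b})$ defines a lifted configuration that is the
same in all layers of each block. For the model without repetitions, define
\[
\bar H(x)=\frac1L\,\E H_M(x)=\sum_{a}\sum_{b}\ \sum_{(b_i)_{i\in\partial a}}
\Big(\prod_{i\in\partial a}\tilde g(b_i-b)\Big)
E_a\big((x_{i,b_i})_{i\in\partial a}\big).
\]
Lemma~\ref{lem:chain} applies to $\bar H$ with $n=N$. Indeed, $\bar z$ is
$\gamma$-firm by averaging Lemma~\ref{lem:sort}. Condition (i) follows from the
bound on $\tilde g(I)$. Condition (ii) holds because $\bar H$ is rotation
invariant.

\emph{A cascade of single moves.} Put $\theta=\gamma/8$, and let $x^{v\to s}$
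denote $x$ with coordinate $v$ set to $s$. Say that $x$ \emph{supports} the
value $s$ at $v$ if
\[
\bar H(x^{v\to s'})\ge\bar H(x^{v\to s})+\theta\qquad\text{for all }s'<s .
\]
By submodularity, support is preserved when $x$ increases. The firm
configuration $x^0=y_0$ supports all of its own values.

Suppose that $x=x^j$ supports its own values, that $y_0\le x\le\bar z$, and that
$x\ne\bar z$. Take $y$ from Lemma~\ref{lem:chain}, and let $U=\{v:x_v<y_v\}$.
The factors of $\bar H$ containing two given variables have total weight at most
$2dB^{-3/4}$. Compare separate and simultaneous changes as in
Proposition~\ref{prop:nopin}. This gives
\[
\sum_{v\in U}\big[\bar H(x^{v\to y_v})-\bar H(x)\big]
\le-\frac\gamma4|(y-x)_+|+2(k+1)dB^{-3/4}u\,|U|
\le-\theta\,|(y-x)_+| ,
\]
where the last step uses eq.~\eqref{eq:u} and $B\ge(Nd/\gamma)^C$. Hence some
$v\in U$ has $\bar H(x^{v\to y_v})+\theta y_v\le\bar H(x)+\theta x_v$.

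Let $s$ be the largest minimizer of $\bar H(x^{v\to s})+\theta s$ over
$x_v\le s\le y_v$. Then $s>x_v$, and $x$ supports $s$ at $v$. For $s'\ge x_v$
this follows from minimality, and for $s'<x_v$ from the support of $x_v$. Put
$x^{j+1}=x^{v\to s}$.

We obtain a deterministic sequence $x^0\le x^1\le\dots$ in which $x^j$ supports
every value of $x^{j+1}$. It reaches $\bar z$ within $qNB$ steps, and we keep it
constant afterwards.

\emph{Transfer to the lift.} Fix $j$, a lifted variable $v$, and a value
$s'<x^{j+1}_v$. In the configuration $x^j$, subtract the local energy of $v$ at
$x^{j+1}_v$ from its local energy at $s'$. The result is a sum of $K$
independent terms in $[-d,d]$, one for each repetition. In both kinds of lift,
each term has as its mean the corresponding difference of $\bar H$, which is at
least $\theta$. By Hoeffding's inequality, the sum is positive except with
probability $e^{-K\theta^2/(2d^2)}$. There are at most $(qNM)^2$ distinct
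conditions, so all of them hold with probability at least $1-1/(2N)$.

These differences can only increase when $x^j$ is replaced by any $X\ge x^j$.
Thus, once $X\ge x^j$, every greedy update of $v$ returns a value at least
$x^{j+1}_v$. The bound $X\ge x^j$ is never lost, and one sweep improves it to
$X\ge x^{j+1}$. The striped start dominates $x^0$, which completes the proof.
\end{proof}

\section{Conclusion}

For sparse attractive models with a stable ground state, ring rewiring reduces
the time needed by Glauber dynamics from exponential to polynomial in the worst
case. With repeated factors, greedy descent handles inverse-polynomial margins
as well. An arc in the highest state spreads a lower bound on the solution, and
an arc in the lowest state spreads an upper bound. The layers synchronize when
the two bounds meet.

Both conditions on the kernel have a role. Its limited range keeps the cost of
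the front small compared with the gain in the bulk. Its large width makes each
advance of the front almost free of loops.

Our exponents are far too large to explain the gains measured with a few layers.
We have not treated uniformly random starts, a net drift, or asymmetric lifts
without repetition. For frustrated models, Corollary~\ref{cor:dichotomy} rules
out a general guarantee of this kind under standard complexity assumptions, but
it leaves room for results on typical instances.

\appendix

\section{Estimates for the permutations}\label{app:perm}

We prove Lemma~\ref{lem:random}. We use the following form of Azuma's
inequality~\cite{McD}. Let $\Phi$ be a function of independent uniform
permutations of total length $S$, and suppose that one transposition changes
$\Phi$ by at most $c$. Then
\begin{equation}\label{eq:azuma}
\Prob(|\Phi-\E\Phi|\ge t)\le2e^{-t^2/(2c^2S)} .
\end{equation}

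\subsection{Block counts and condition (i)}

Let $\pi$ have law \eqref{eq:perm}, and let $n_{bb'}$ be the number of layers
that it sends from block $b$ to block $b'$. The displacements
$b(\pi(\alpha))-b(\alpha)$ are distributed as independent samples from $g$,
conditioned on every block receiving exactly $L$ layers.

This conditioning event has probability at least $(L+1)^{-B^2}$. Indeed, the
most likely histogram of $L$ samples has probability at least $(L+1)^{-B}$. If
every source block has this histogram, then every target block receives $L$
layers. Hoeffding's inequality and $L\ge B^{12}$ now give, for large $B$,
\begin{equation}\label{eq:counts}
\Prob\Big(\max_{b,b'}|n_{bb'}-Lg(b'-b)|>L^{2/3}\Big)
\le2B^2(L+1)^{B^2}e^{-2L^{1/3}}\le e^{-L^{1/3}} .
\end{equation}

Call the table $(n_{bb'})$ \emph{typical} if this maximum is at most $L^{2/3}$,
and note that $L^{2/3}\le LB^{-4}$. There are at most $dN$ permutations, so all
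tables are typical except with probability $dNe^{-L^{1/3}}$. We condition on
this event from now on.

In a typical table, at most $2LB^{-2}$ displacements from each block fall
outside $I$. A long factor has at least one such displacement. There are thus at
most $dN\cdot B\cdot2LB^{-2}=2dn/B$ long factors, which is (i).

Given its table, $\pi$ is uniform among the permutations with that table. It can
be written as $\rho\circ\pi^0\circ\tau$, where $\pi^0$ is any fixed permutation
with that table and $\rho,\tau$ are independent uniform block-preserving
permutations.

\subsection{Concentration and condition (ii)}

Fix $s$ and $\xi$. Changing one permutation at $p$ points changes $H_M$, and
hence $V_s(\xi)$, by at most $p$. Given the tables, apply eq.~\eqref{eq:azuma}
with $c=2$ and $S\le2dNM$. It shows that $V_s(\xi)$ is within $dn/3$ of its
conditional mean, except with probability $2e^{-dNL/(144B)}$.

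Now compare two typical tables $(n_{bb'})$ and $(n'_{bb'})$. A permutation with
the first table can be turned into one with the second by changing it at
$\sum_{b,b'}(n_{bb'}-n'_{bb'})_+\le2LB^{-2}$ points. To do so, remove the
surplus pairs and rematch the freed layers, which is possible because the row
and column sums agree. Using the same $\rho$ and $\tau$ for both, we see that
the conditional means for any two typical collections of tables differ by at
most $2dn/B^2$.

The mean of $V_s(\xi)$ given only typicality does not depend on $s$, since both
the law of the lift and typicality are invariant under rotations. Take a union
bound over the $B(2m+1)$ pairs $(s,\xi_j)$. Except with probability
$2B(2m+1)e^{-dNL/(144B)}$, we obtain
\[
|V_s(\xi_j)-V_{s'}(\xi_j)|\le2dn/3+4dn/B^2\le dn
\qquad\text{for all }s,s',j .
\]

\subsection{Small sets and condition (iii)}

Condition on the tables. Prescribe $p$ distinct pairs $\pi(\alpha)=\alpha'$, of
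which $p_{bb'}$ go from block $b$ to block $b'$. Write $(x)_j$ for the falling
factorial. The probability that all prescriptions hold is zero or
\begin{equation}\label{eq:spread}
\frac{\prod_{b,b'}(n_{bb'})_{p_{bb'}}}
{\prod_b(L)_{\sum_{b'}p_{bb'}}\ \prod_{b'}(L)_{\sum_bp_{bb'}}}
\le\Big(\frac{15B^\kappa}{M}\Big)^{p}.
\end{equation}
Here we used $n_{bb'}\le2LB^{\kappa-1}$ and $(L)_j\ge(L/e)^j$. The bound
multiplies over independent permutations.

Suppose that $|U|=j\le u$ and $h=e(U)>(1+\varepsilon)j$. Let $f$ be the number
of lifted factors that meet $U$ at least twice. They have $f+h\le dj$ incidences
with $U$. Mark one incidence of each such factor as its leader.

There are at most $(eNM/j)^j$ choices of $U$. Describe an incidence by its
lifted variable and its base factor. There are then at most $4^{dj}$ choices of
the incidences and their leaders. The layers of the $f$ factors can be chosen in
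at most $M^f$ ways. The other $h$ incidences can be assigned to leaders in at
most $(dj)^h$ ways.

By eq.~\eqref{eq:u}, $dj/M\le C_1N/\sqrt B\le1$, where $C_1$ depends only on
$q,d,\gamma$. By eq.~\eqref{eq:spread}, a bad set of size $j$ therefore exists
with probability at most
\[
\Big(\frac{eNM}{j}\Big)^{j}(60B^\kappa)^{dj}
\Big(\frac{dj}{M}\Big)^{(1+\varepsilon)j}
\le\big(C_2N^2B^{\kappa d-\varepsilon/2}\big)^j
=\big(C_2N^2B^{-\varepsilon/4}\big)^j ,
\]
where $C_2$ depends only on $q,k,d,\gamma$. For $B\ge N^C$ and large $C$, the
sum over $j\ge1$ and the two earlier failure probabilities total at most
$1/(4N)$. This proves Lemma~\ref{lem:random}.\qed

\section{A benchmark that defeats tempering}\label{app:lower}

We prove Theorem~\ref{thm:lower}. In this appendix spins take the values
$\pm1$, a bar denotes the average of a vector, and $n$, $m$, $a$, $b$ have new
meanings.

\subsection{The instances}

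Fix a large constant $D$. For arbitrarily large $n$, there is a $D$-regular
graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most
$3\sqrt D$~\cite{Friedman}. Let $A$ be its adjacency matrix divided by $D$. For
$x=(a^1,a^2,b)\in\{\pm1\}^{3n}$, define
\[
G(x)=-\langle a^1+a^2,Ab\rangle-\tfrac12\langle b,Ab\rangle
-\tfrac23\langle a^1+a^2,\mathbf1\rangle+\langle b,\mathbf1\rangle .
\]
Our instance has $N=6n$ spins and energy
$H(x,x')=\frac12[G(x)+G(-x')]$. It is a ferromagnet of bounded degree. After
adding constants, its factors take values in $[0,1]$.

Let $p_1,p_2,p$ be the fractions of minus spins in $a^1,a^2,b$. Put
$\bar a=(\bar a^1+\bar a^2)/2$ and $m=\bar a+\bar b$. At least $Dn|p_j-p|$ bonds
between $a^j$ and $b$ are unsatisfied. Using $2|p_j-p|\ge\frac76(p-p_j)$, we get
\begin{equation}\label{eq:gap}
\frac{G(x)-G(\mathbf1)}{n}
\ge\sum_{j=1}^2\Big(2|p_j-p|+\frac43p_j-p\Big)
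\ge\frac{p_1+p_2+2p}{6}=\frac{2-m}{6}.
\end{equation}
So $(\mathbf1,-\mathbf1)$ is a $\frac1{12}$-stable ground state of $H$.

\subsection{A barrier at every temperature}

Let $f_v$ be the local field of spin $v$ for the energy $G$. Its average is
$f_a=\bar b+\frac23$ on each of $a^1$ and $a^2$, and $f_b=2\bar a+\bar b-1$ on
$b$. Let $\bar f_v$ denote the relevant average. The eigenvalue bound gives
$|Ay-\bar y\mathbf1|\le3n/\sqrt D$ for $y\in[-1,1]^n$. Hence, in every
configuration,
\begin{equation}\label{eq:disc}
\sum_v|f_v-\bar f_v|\le\eta n,\qquad\eta=O(D^{-1/2}).
\end{equation}
Choose $D$ so that $24\eta\le1/96$. At most $12\eta n$ spins have
$f_v>\bar f_v+\frac1{12}$. Absorbing the factor $\frac12$ in $H$ into $\beta$,
the drift of $m$ is therefore at most
\[
-m+\tanh\beta\big(f_a+\tfrac1{12}\big)
+\tanh\beta\big(f_b+\tfrac1{12}\big)+24\eta .
\]
Since $f_a+f_b=2m-\frac13$, the two hyperbolic tangents have a nonpositive sum
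whenever $m\le\frac1{12}$. This holds for every $\beta\ge0$. So the drift is at
most $-\frac1{96}$ on $\frac1{48}\le m\le\frac1{12}$.

Updates occur at total rate $3n$ and change $m$ by at most $2/n$. Put
$\lambda=1/1152$. The drift of $e^{\lambda nm}$ is at most $e^{\lambda nm}$
times the sum of $12\lambda^2n$ and $\lambda n$ times the drift of $m$. It is
thus nonpositive on the interval above, and at most $ne^{\lambda n/48}$ below
it. If $m(0)\le\frac1{48}$, optional stopping gives
\begin{equation}\label{eq:exit}
\Prob\big(m\text{ exceeds }\tfrac1{12}\text{ before time }T\big)
\le(1+nT)e^{-\lambda n/16}
\end{equation}
under any temperature rule.

For a constant start, one of $x$ and $-x'$ has $m=-2$. For a uniformly random
start, $m\le\frac1{48}$ except with exponentially small probability.
Equations~\eqref{eq:gap} and \eqref{eq:exit}, with a union bound over the
chains, prove part (a).

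\subsection{The uniform lift}

In the lift, each of the three coupling matrices $A$ in $G$ becomes a random
matrix $A'$ of size $nM$. Fix $y,y'\in\{\pm1\}^{nM}$, and let $\hat y,\hat y'$
be their averages over the layers. Then
$\E\langle y',A'y\rangle=M\langle\hat y',A\hat y\rangle$, which is within
$3nM/\sqrt D$ of $nM\bar y\bar y'$.

One transposition changes $\langle y',A'y\rangle$ by at most $8/D$, and the
permutations involved have total length at most $2DnM$. Apply
eq.~\eqref{eq:azuma} and take a union bound over the $4^{nM}$ pairs. Except with
probability $e^{-nM}$, all three matrices satisfy
\[
|\langle y',A'y\rangle-nM\bar y\bar y'|\le C_3\,nM/\sqrt D
\qquad\text{for all }y,y',
\]
with an absolute constant $C_3$. Maximizing over one of the two vectors gives
eq.~\eqref{eq:disc} with $nM$ in place of $n$. We take $D$ large enough for this
case too.

The start in part (b) has $m=0$, so eq.~\eqref{eq:exit} also holds with $nM$ in
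place of $n$. Averaging eq.~\eqref{eq:gap} over the layers proves part (b).\qed

\end{document}
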